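# Sharp Frequency Mass: The Price of Rotating All Attention Heads Equally

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2026) motivate head-wise rotary frequencies by bounding the *frequency mass* of a head that detects a needle in a window of width $W$, in a context of length $L$. Their two bounds do not match, and they restrict the background key. We remove this restriction and determine the correct orders for windows centered in the middle half of the context. All constants depend only on the number $m$ of rotary pairs. The lower bound improves by the factor $(L/W)^{1/(2^m-1)}$, which is optimal. For large $L/W$, every head of nearly minimal amplitude has frequency mass of order $W^{-1}(W/L)^{1/m}$. Finally, every schedule shared across window widths loses a polynomial factor in amplitude against head-wise schedules. We find the exact exponent of this loss and a shared schedule that attains it.

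## 1 Introduction

Rotary Position Embedding (RoPE; Su et al., 2021) makes each attention logit a trigonometric sum in the relative position. Usually all heads use the same frequencies. AdaRoPE (Wang et al., 2026) learns them separately for each head. Its justification is a theorem on Needle Retrieval from a Window (NRW), which relates the amplitude-weighted mean frequency of a successful head to the window width. That theorem leaves two questions open.

First, it does not determine the mean frequency. Its constants depend on the head being bounded, and its upper bound acquires an additive term as soon as one frequency exceeds $\pi/(W+1)$.

Second, it does not show that sharing is costly. Heads with a common schedule can obtain different mean frequencies by weighting that schedule differently.

We answer both questions in every fixed head dimension.

- **Sharp Frequency Mass.** We find the optimal lower bound over all feasible heads, and matching two-sided bounds for heads of nearly minimal amplitude (Theorem 1).
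- **Structure of Feasible Heads.** Every feasible head dominates, in both amplitudes and frequencies, a member of an explicit family of feasible heads, up to constants (Theorem 2).
- **Exact Price of Sharing.** The best shared schedule loses a factor of order $L^{\kappa}$, where $\kappa=\frac{2}{m((1-1/m)^{-m}-1)}$. Standard RoPE with its best base loses a factor of order $L^{2/m}$ (Theorem 3).

## 2 Preliminaries and Related Work

### 2.1 Needle Retrieval from a Window

**Problem Setup.** A head of dimension $d=2m\ge4$ has a schedule $\Theta=(\theta_0,\dots,\theta_{m-1})\in(0,\pi]^m$, a query $\boldsymbol q$, a needle key $\boldsymbol k_+$ and a background key $\boldsymbol k_-$. The matrix $\boldsymbol R$ rotates the $f$-th coordinate pair by $\theta_f$. The needle and background logits at position $t\in\{1,\dots,L\}$ are

$$
s(t)=\boldsymbol q^{\mathsf T}\boldsymbol R^{t-L}\boldsymbol k_+=\sum_f A_f\cos(\theta_ft+\varphi_f),\qquad z(t)=\boldsymbol q^{\mathsf T}\boldsymbol R^{t-L}\boldsymbol k_- .
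$$

Here $A_f$ is the product of the lengths of $\boldsymbol q$ and $\boldsymbol k_+$ in pair $f$. A needle at $t$ receives the attention weight

$$
\alpha(t)=\frac{e^{s(t)}}{e^{s(t)}+\sum_{i\ne t}e^{z(i)}}.
$$

Following Wang et al., the head is *feasible* for the integer center $c$, even width $W$, buffer ratio $r$ and error $\varepsilon$ if

$$
\alpha(t)\ge1-\varepsilon\ \text{ for }|t-c|\le W/2,\qquad \alpha(t)\le\varepsilon\ \text{ for }|t-c|>(1+r)W/2 .
$$

Throughout we assume

$$
0<\varepsilon\le\tfrac13,\qquad 0\le r\le1,\qquad 6\le W\le L/16,\qquad L/4\le c\le 3L/4,
$$

and we write

$$
w=\frac W2,\qquad g=\lfloor rw\rfloor+1,\qquad \gamma=\ln\frac{1-\varepsilon}{\varepsilon},\qquad H=\frac{\gamma W}{g},\qquad \Lambda=\frac LW .
$$

The rejected positions are those with $|t-c|\ge w+g$. Note that $1\le g\le W$ and $\gamma\ge\ln2$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $m$.

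### 2.2 Frequency Mass

The *amplitude* and the *frequency mass* of a head are

$$
A_\star=\sum_fA_f\le\|\boldsymbol q\|\|\boldsymbol k_+\|,\qquad \mathscr M=\frac1{A_\star}\sum_fA_f\theta_f .
$$

Theorem 1 of Wang et al. assumes $\|\boldsymbol q\|\|\boldsymbol k_-\|<\gamma$ and gives

$$
\frac{2(\gamma-\|\boldsymbol q\|\|\boldsymbol k_-\|)}{A_\star\,(rW/2+1)}\le\mathscr M\le\frac{\pi}{W+1}+C_2\,\mathbf 1\Big\{\theta_{\max}>\frac\pi{W+1}\Big\},\tag{1}
$$

where $C_2$ depends on $\varepsilon$, $L$ and the head. We know of no sharper earlier bound for NRW.

Wu, Liu and Jadbabaie (2026) show that a single frequency subject to $\theta W\le\pi$ maximizes a positional contrast at $\theta=\pi/W$. Their objective does not require rejecting distant positions. Du et al. (2026) apply the pigeonhole principle to rotary phases to bound near-periods of RoPE logits. That argument is the closest predecessor of the recurrence step used below. Appendix A credits the other tools.

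## 3 Sharp Analysis of Rotation Frequencies

We first determine the frequency mass, then describe the structure behind it, and finally compare shared and head-wise schedules.

### 3.1 Necessity of a Width-Dependent Frequency Mass

**Theorem 1 (Sharp frequency mass).** *Let the infima range over all feasible heads, with arbitrary schedules and background keys.*

*(i) The optimal lower bound on the mass is given by*
$$
\inf A_\star\mathscr M\asymp\frac\gamma g\,\Lambda^{1/(2^m-1)} .
$$

*(ii) The optimal amplitude is*
$$
A_{\rm opt}(W):=\inf A_\star\asymp\frac{\gamma W}{g}\,\Lambda^{2/m}.
$$

*(iii) Put $\omega(W)=W^{-1}\Lambda^{-1/m}$. There is $\delta_m>0$ such that, for $1\le K\le\delta_m\Lambda^{2/(m(m-1))}$, every feasible head with $A_\star\le KA_{\rm opt}(W)$ satisfies*
$$
K^{-(m+1)/2}\,\omega(W)\lesssim\mathscr M\le\theta_{\max}\lesssim K^{(m-1)/2}\,\omega(W).
$$

*(iv) Every feasible head satisfies*
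$$
\sum_{f:\ \theta_f\le12\pi m/W}A_f\,(W\theta_f)^2\gtrsim\frac{\gamma W}{g}.
$$

**Proof.** See Appendix B.3. ∎

**Remark 1 (Comparison with (1)).** The lower bound on $A_\star\mathscr M$ in (1) is at most $2\gamma/g$. Part (i) gains a power of $L/W$ and needs no condition on $\boldsymbol k_-$. For $A_\star\asymp A_{\rm opt}$, the left side of (1) is $\lesssim W^{-1}\Lambda^{-2/m}$ and the right side is $\gtrsim W^{-1}$. By (iii), the true order for large $\Lambda$ is the geometric mean of these two quantities. It does not depend on $r$ or $\varepsilon$, so an efficient head obtains a sharper edge through a larger amplitude.

**Remark 2 (The amplitude restriction in (iii) is needed).** By Theorem 2 below, $m-1$ pairs suffice with amplitude of order $\Lambda^{2/(m(m-1))}A_{\rm opt}$. The remaining frequency is then arbitrary, so the range of $K$ is optimal for the bound on $\theta_{\max}$. For $m\ge3$, one can also solve NRW with one pair and add two cancelling terms of frequency $\pi$. As their amplitudes grow, $\mathscr M\to\pi$. Hence no upper bound below $\pi$ holds uniformly over feasible heads.

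**Remark 3 (Other centers).** The lower bounds use only the constraints at positions with $|t-c|\le L/5$. For any center at distance at least $D\ge4W$ from both ends, the lower bounds in (i), (ii) and (iv) therefore hold with $5D$ in place of $L$.

### 3.2 Structure of Feasible Heads

A *ladder* is a real sequence $W=U_0\le U_1\le\dots\le U_k$ with $U_k\ge L$ and $k\le m$.

**Theorem 2 (Ladder characterization).**

*(i) For every feasible head there are a ladder and distinct pairs $f_1,\dots,f_k$ such that*
$$
\theta_{f_j}\ge 1/U_j,\qquad A_{f_j}\gtrsim H\,(U_j/U_{j-1})^2\qquad(1\le j\le k).
$$

*(ii) Conversely, take any ladder and any schedule with $\theta_{f_j}=1/U_j$ at distinct pairs $f_1,\dots,f_k$. Some feasible head with this schedule has $A_{f_j}\asymp H(U_j/U_{j-1})^2$, all other amplitudes zero, and $\|\boldsymbol q\|\|\boldsymbol k_\pm\|\lesssim A_\star+\ln L$.*

**Proof.** See Appendix B.2. ∎

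**Remark 4 (Query–key norms).** Feasibility at $t=c$ forces $\|\boldsymbol q\|(\|\boldsymbol k_+\|+\|\boldsymbol k_-\|)\ge\ln(L-1)$. The infimum of this norm therefore has order $H\Lambda^{2/m}+\ln L$. The heads in (ii) use the background key to set the softmax threshold, so they generally lie outside the class covered by (1).

### 3.3 Necessity of Head-wise Schedules

Fix $L\ge128$, $c$, $r$ and $\varepsilon$. Let $A_\Theta(W)$ be the infimum of $A_\star$ over feasible heads with schedule $\Theta$, with value $\infty$ if there are none. The *price of sharing* $\Theta$ is

$$
\Pi(\Theta)=\max_{W\text{ even},\ 6\le W\le L/16}\frac{A_\Theta(W)}{A_{\rm opt}(W)} .
$$

Each width keeps its own query and keys.

**Theorem 3 (Exact price of sharing).** *Let $\rho=m/(m-1)$ and $\kappa=\dfrac{2}{m(\rho^m-1)}$.*

*(i) Over all schedules, $\inf_\Theta\Pi(\Theta)\asymp L^\kappa$. This order is attained by the frequencies $1/V_1,\dots,1/V_m$, where*
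$$
V_j=L^{\,1-(\rho^{m-j}-1)/(\rho^m-1)} .
$$

*(ii) Over the standard schedules $\theta_f=b^{-f/m}$ with $b>1$, the infimum of $\Pi$ has order $L^{2/m}$.*

*Both lower bounds persist when $W$ is restricted to powers of two.*

**Proof.** See Appendix B.4. ∎

For $d=8$, the dimension plotted in the NRW experiment of Wang et al., the two prices are $L^{81/350}$ and $L^{1/2}$. The ratio of the two exponents tends to $1/(e-1)$ as $m\to\infty$.

**Remark 5 (Two heads already conflict).** Suppose that heads of widths $W_1<W_2$ share a schedule and both have amplitude within a factor $K$ of optimal. If $K$ is in the range of Theorem 1(iii) for $W_2$, then
$$
K^{-(m+1)/2}\omega(W_1)\lesssim\theta_{\max}\lesssim K^{(m-1)/2}\omega(W_2).
$$
Hence in all cases
$$
K\gtrsim\min\big\{(L/W_2)^{2/(m(m-1))},\ (W_2/W_1)^{(m-1)/m^2}\big\}.
$$

## 4 Conclusion

Ladders describe the minimal amplitude–frequency profiles that solve NRW. They give the optimal lower bound on frequency mass and the optimal amplitude, against which every shared schedule loses a power of $L$. These results concern expressivity at fixed head dimension. We do not determine the dependence of the constants on $d$, or the sharp orders for windows near an end of the context.

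## A Additional Related Work

**Long-context limits.** Barbero et al. (2025) use recurrence in one rotary plane to show that attention to a target can fail in long contexts. Liu (2026) bounds the usable RoPE base. Wu, Du and Peng (2026) derive a context limit from the high-frequency share of a geometric schedule.

**Exponential sums.** Lemma 2(i) and (ii) below are versions of classical Turán, Nikolskii and Markov inequalities (see Erdélyi, 2017). The linear-recurrence technique in (i) is also used by Chen et al. (2016). Part (iii) rests on the classical construction of polynomial multiples with nonnegative coefficients. We include proofs because we need these statements on the integers. The construction in Theorem 2(ii) follows the familiar coarse-to-fine principle of sinusoidal encodings.

## B Proofs

### B.1 A Sharp Edge Forces a High Peak

**Lemma 1.** *For a feasible head there is a real $\tau$ such that, possibly after the reflection $t\mapsto2c-t$, the function $u=s-\tau$ satisfies, at integer points,*
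$$
u\ge\gamma\ \text{ on }I=\{c-w,\dots,c-1\},\qquad u(t)\le0\ \text{ for }w+g\le|t-c|\le L/5 .
$$

**Proof.** Put $Z=\sum_{i=1}^Le^{z(i)}$ and $\tau=\ln Z-\gamma$. The odds of the needle are
$$
\frac{\alpha(t)}{1-\alpha(t)}=\frac{e^{s(t)}}{Z-e^{z(t)}}.\tag{2}
$$
Thus $s\le\tau$ at every rejected position. All integers with $|t-c|\le L/5$ lie in the context.

At most one position has $e^{z(t)}>Z/2$. Every other position of the window has $s(t)\ge\gamma+\ln(Z/2)\ge\tau+\gamma$. One of the two half-windows, excluding $c$, avoids the exceptional position. Reflection changes only the phases of $s$. ∎

Let $\mathcal T$ be the class of real functions that are sums of a constant and at most $m$ sinusoids with frequencies in $(0,\pi]$. Put $n=2m+1$. For an integer $\ell\ge1$, let
$$
M_v(\ell)=\max\{|v(t)|:t\in\mathbb Z,\ |t|\le\ell\}.
$$

**Lemma 2.** *There is an integer $\ell_0=\ell_0(m)$ such that the following hold for all $v\in\mathcal T$ and integers $\ell\ge1$.*

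*(i) If $J\subset[-\ell,\ell]$ is an interval of at least $\max\{\ell/3,n\}$ integers, then $\ell M_v(\ell)\lesssim\sum_{t\in J}|v(t)|$.*

*(ii) If $\ell\ge\ell_0$ and all frequencies of $v$ are at most $1/\ell$, then $|v'|\lesssim M_v(\ell)/\ell$ on the real interval $[-\ell,\ell]$.*

*(iii) There is a probability vector $\mu$ on the integers of $[0,\ell/3]$ such that $v_\mu(t)=\sum_j\mu_jv(t+j)$ has no frequency above $6\pi m/\ell$. No amplitude increases.*

**Proof.** (i) For an integer $\Delta\neq0$, consider $\prod_\zeta(X-\zeta^\Delta)$, where $\zeta$ runs over the $n$ numbers $1,e^{\pm\mathrm i\theta_f}$. Its constant term has modulus one, and its coefficients have modulus at most $2^n$. The associated linear recurrence gives
$$
|v(t)|\le2^n\sum_{j=1}^n|v(t+j\Delta)|.\tag{3}
$$
Use (3) with $\Delta=\pm\lfloor|J|/n\rfloor$. It shows that extending $J$ by $|\Delta|\ge\ell/(6n)$ points on each side multiplies $\sum_J|v|$ by at most $1+2^{n+1}$. After $O_m(1)$ extensions, the interval covers $[-\ell,(n+1)\ell]$. For $|t|\le\ell$, averaging (3) over $\Delta=1,\dots,\ell$ now proves (i).

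(ii) The function $V(x)=v(\ell x)$ solves $P(d/dx)V=0$, where $P$ is monic of degree $n$ with roots in the closed unit disc. The pairs consisting of such a polynomial and a unit vector of initial data at $0$ form a compact set. The solution depends continuously on this pair in $C^1[-1,1]$ and never vanishes identically. Hence $\max|V'|\le C\max|V|$ on $[-1,1]$, with $C=C(m)$. On $[-\ell,\ell]$ this gives
$$
\max|v'|\le\frac C\ell\max|v|\le\frac C\ell\big(M_v(\ell)+\max|v'|\big).
$$
Take $\ell_0\ge2C$.

(iii) Let $\theta>6\pi m/\ell$ be a frequency of $v$. The points $e^{\mathrm ij\theta}$ with $0\le j\le\lceil\pi/\theta\rceil$ leave no gap longer than $\pi$ on the circle. So some convex combination of them is zero, and averaging with its weights removes $\theta$. Since $\lceil\pi/\theta\rceil\le2\pi/\theta<\ell/(3m)$, the convolution of these at most $m$ averages is supported in $[0,\ell/3]$. It multiplies each amplitude by $|\sum_j\mu_je^{\mathrm ij\theta_f}|\le1$. ∎

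The next lemma is the source of the factor $W/g$. It assumes nothing about amplitudes or the spacing of the frequencies.

**Lemma 3.** *Let $v\in\mathcal T$ satisfy $v\ge1$ on $\{0,\dots,w-1\}$ and $v\le0$ on $\{-g-w,\dots,-g\}$. Put $a=\lfloor w/3\rfloor$. Then the mean of $v$ over $\{a,\dots,w-1-a\}$ is $\gtrsim w/g$.*

**Proof.** Put $\ell_1=\max\{3n,\ell_0\}\,g$. If $w\le\ell_1$, the claim follows from $v\ge1$. Assume $w>\ell_1$ and set $N(\ell)=M_v(\ell)/\ell$. Since $M_v$ is nondecreasing,
$$
N(\ell)\le(\ell'/\ell)\,N(\ell')\qquad(\ell\le\ell').\tag{4}
$$
To each frequency assign the interval $E_f=[1/\theta_f,\ 6\pi m/\theta_f]$.

**1. Ranges that avoid every $E_f$.** Let $\ell_1\le\ell\le\ell'\le w$ be integers such that $[\ell,\ell']$ meets no $E_f$. We claim that $N(\ell)\lesssim N(\ell')$. By (4), we may assume $\ell'\ge4\ell$.

Every frequency is either above $6\pi m/\ell$ or below $1/\ell'$. Take $\mu$ from Lemma 2(iii) at scale $\ell$, so that $v_\mu$ has only frequencies below $1/\ell'$. Since $M_{v_\mu}(\ell'-\ell)\le M_v(\ell')$, Lemma 2(ii) at scale $\ell'-\ell$ gives
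$$
|v_\mu'|\lesssim N(\ell')\quad\text{on }[-2\ell,\ell].
$$
The sign hypothesis gives $v_\mu(-g-\ell)\le0$, and $g\le\ell$. Therefore $v_\mu(t)\lesssim\ell N(\ell')$ for $0\le t\le\ell$. Since $v$ is positive at the integers of $[0,2\ell]$, Lemma 2(i) yields
$$
\ell^2N(\ell)\lesssim\sum_{\ell/3\le t\le\ell}v(t)\le\sum_{t=0}^{\ell}v_\mu(t)\lesssim\ell^2N(\ell').
$$

**2. Chaining the ranges.** Classify the integers of $[\ell_1,w]$ by whether they lie below, in or above each $E_f$. This gives at most $2m+1$ consecutive blocks. Apply (4) across each block that lies in some $E_f$, and between adjacent blocks. Each such use costs a factor of at most $6\pi m$. Apply Step 1 across the other blocks. We obtain
$$
N(w)\gtrsim N(\ell_1)\ge1/\ell_1,
$$
so $M_v(w)\gtrsim w/g$. Lemma 2(i) with $\ell=w$ finishes the proof. ∎

**Consequences for a feasible head.** Take $u$ and $I$ from Lemma 1. Put $a=\lfloor w/3\rfloor\ge W/10$ and $J=\{t:t-a,\ t+a\in I\}$. Lemma 3, applied to $u(c-w+\cdot)/\gamma$, gives
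$$
\sum_{t\in J}u(t)\gtrsim WH.\tag{5}
$$
Fix $t_0\in J$ with $h:=u(t_0)\gtrsim H$. Define $\beta_f=A_f\cos(\theta_ft_0+\varphi_f)\le A_f$ and
$$
Q(x)=h-\frac{u(t_0+x)+u(t_0-x)}2=\sum_f\beta_f(1-\cos\theta_fx).
$$
If $t\in I$ and $2W\le x\le L/8$, then $w+g\le|t\pm x-c|\le L/5$. Thus, for integers $x$,
$$
Q(x)\le h\quad(1\le x\le a),\qquad Q(x)\ge h\quad(2W\le x\le L/8).\tag{6}
$$

We use Dirichlet's box principle in the following form. Given reals $\xi_f$ and positive integers $n_f$, some integer $1\le j\le\prod n_f$ puts every $j\xi_f$ within $1/n_f$ of an integer. Take $\xi_f=W\theta_f/\pi$ and
$$
n_f=1+\Big\lfloor2\pi\sqrt{m\max\{\beta_f,0\}/h}\Big\rfloor .
$$
Set $x=2Wj$ and use $1-\cos y\le y^2/2$. For every set $F$ of pairs, we obtain an integer $x$ with
$$
2W\le x\le2W\prod_{f\in F}n_f,\qquad \beta_f(1-\cos\theta_fx)\le\frac h{2m}\quad(f\in F).\tag{7}
$$

### B.2 Proof of Theorem 2

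**1. Extracting a ladder.** Start with $U_0=W$. Suppose that $f_1,\dots,f_j$ have been chosen and that $U_j=Wn_{f_1}\cdots n_{f_j}\le L/16$. Apply (7) to these pairs. The resulting $x$ satisfies $x\le2U_j\le L/8$, so by (6) some pair $f$ has
$$
\beta_f(1-\cos\theta_fx)\ge h/m.
$$
By (7), this pair is new. Moreover,
$$
\beta_f\ge\frac h{2m},\qquad 2\beta_f\theta_f^2U_j^2\ge\frac hm .
$$
The first inequality gives $n_f^2\lesssim\beta_f/h\lesssim A_f/H$. The second gives $\theta_fU_jn_f\ge\sqrt2\,\pi>1$. So $f_{j+1}=f$ and $U_{j+1}=n_fU_j$ satisfy both required inequalities.

Since the pairs are distinct, we reach $U_k>L/16$ for some $1\le k\le m$. Replacing $U_k$ by $16U_k$ proves (i).

**2. Constructing the needle logit.** Given a ladder, put
$$
B_j=2^j(U_j/U_{j-1})^2,\qquad p_j(x)=B_j\big(1-\cos(x/U_j)\big),\qquad P=\sum_{j=1}^kp_j .
$$
Each $p_j$ is even, nonnegative and increasing on $[0,\pi U_j]$, and $p_j(w)\le2^j/8$. In particular, $P(x)\le P(w)$ for $|x|\le w$.

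If $w+g\le x\le\pi U_1$, then
$$
P(x)-P(w)\ge p_1(w+g)-p_1(w)=2B_1\sin\frac{W+g}{2U_1}\sin\frac g{2U_1}\ge\frac{4g}{\pi^2W}\ge\frac g{3W}.
$$
If $\pi U_{j-1}<x\le\pi U_j$ with $j\ge2$, then $p_j(x)\ge2^{j+1}$, because $1-\cos y\ge2y^2/\pi^2$ on $[0,\pi]$. Also $p_i(x)\ge p_i(w)$ for $i>j$. Hence
$$
P(x)-P(w)\ge2^{j+1}-\sum_{i\le j}2^i/8\ge1\ge\frac g{3W}.
$$
These cases cover $w+g\le x\le L$. Define
$$
s(t)=9H\sum_{j=1}^kB_j\cos\frac{t-c}{U_j},\qquad\sigma=s(c+w).
$$
Then $s\ge\sigma$ on the window and $s\le\sigma-3\gamma$ at every rejected position.

**3. Constructing the background logit.** Let $z(t)=\eta\cos((t-t_*)/U_k)$. If $\sigma-\gamma\ge\ln L$, take $t_*=c$ and $\eta\ge0$. Otherwise take $t_*=(L+1)/2$ and $\eta<0$. The cosine exceeds $1/2$ throughout the context. By continuity, we can therefore choose $\eta$ with
$$
\ln Z=\sigma-\gamma,\qquad|\eta|\le2|\sigma-\gamma-\ln L|\lesssim A_\star+\ln L .
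$$
In the first case $z$ is maximal at $c$. In the second it is maximal at both ends of the context. Either way, $e^{z(t)}\le Z/2$ at each rejected $t$. The odds (2) are thus at least $e^\gamma$ on the window and at most $2e^{-2\gamma}\le e^{-\gamma}$ at rejected positions, as feasibility requires.

Finally, let $A_f^-$ be the background amplitude in pair $f$. Give $\boldsymbol q$ the length $(A_f+A_f^-)^{1/2}$ in that pair, and choose the lengths and angles of the keys to produce $s$ and $z$. Then $\|\boldsymbol q\|^2$ and $\|\boldsymbol k_\pm\|^2$ are at most $A_\star+|\eta|$. ∎

### B.3 Proof of Theorem 1

**1. Optimal mass and amplitude.** Let $p\in\{0,1\}$. By Theorem 2,
$$
\inf\sum_fA_f(W\theta_f)^p\asymp H\inf_{\text{ladders}}\ \max_j\Big(\frac{U_j}{U_{j-1}}\Big)^2\Big(\frac W{U_j}\Big)^p .
$$
Put $y_j=\ln(U_j/W)$ and $\nu=2/(2-p)$. The maximum is at most $e^S$ exactly when
$$
y_j\le\nu\,(y_{j-1}+S/2)\qquad(1\le j\le k).
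$$
Since $y_0=0\le y_1$, these inequalities force $S\ge0$ and
$$
\ln\Lambda\le y_k\le\frac S2\sum_{i=1}^m\nu^i .
$$
Equality throughout defines a ladder with $k=m$. The optimal $S$ is therefore $2\ln\Lambda/\sum_{i=1}^m\nu^i$. This equals $\ln\Lambda/(2^m-1)$ for $p=1$ and $(2/m)\ln\Lambda$ for $p=0$, which proves (i) and (ii).

**2. Lower bound in (iii).** Put $G=(A_\star/H)^{1/2}$. By (ii), $1\lesssim G\lesssim K^{1/2}\Lambda^{1/m}$. In the ladder of Theorem 2(i), every ratio $U_j/U_{j-1}$ is $\lesssim G$, so $U_1\gtrsim L/G^{m-1}$. Hence
$$
\mathscr M\ge\frac{A_{f_1}\theta_{f_1}}{A_\star}\gtrsim\frac{U_1}{G^2W^2}\gtrsim\frac{\Lambda}{WG^{m+1}}\gtrsim K^{-(m+1)/2}\omega(W).
$$

**3. Upper bound in (iii).** Applying (7) to all pairs and comparing with (6) gives
$$
\prod_fn_f>\Lambda/16.\tag{8}
$$
Since $h\le Q(2W)\le2A_\star$, every $n_f$ is $\lesssim(A_\star/h)^{1/2}\lesssim G$. Also
$$
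G^{m-1}/\Lambda\lesssim K^{(m-1)/2}\Lambda^{-1/m}\le\delta_m^{(m-1)/2}.\tag{9}
$$
If some $\beta_f\le0$, then $n_f=1$, and (8) contradicts (9) for small $\delta_m$. So every $\beta_f$ is positive.

Fix $f$ and take $x=\min\{a,\lfloor\pi/\theta_f\rfloor\}\ge1$. Then $\min\{W\theta_f/10,\pi/2\}\le\theta_fx\le\pi$. All terms of $Q$ are nonnegative, so (6) gives
$$
h\ge Q(x)\gtrsim\beta_f\min\{1,W\theta_f\}^2 .
$$
Thus $n_f\lesssim1/\min\{1,W\theta_f\}$. By (8) and (9),
$$
\min\{1,W\theta_f\}\lesssim G^{m-1}/\Lambda\lesssim K^{(m-1)/2}\Lambda^{-1/m}.
$$
For small $\delta_m$ this forces the minimum to equal $W\theta_f$, which proves (iii).

**4. Low frequencies.** Apply Lemma 2(iii) to $u$ with $\ell=w$. The resulting $\mu$ is supported on $\{0,\dots,a\}$. Put $I'=\{t:t,\ t+a\in I\}$. For $0\le j\le a$ we have $J\subset I'+j\subset I$, so (5) gives
$$
\sum_{t\in I'}u_\mu(t)\ge\sum_{t\in J}u(t)\gtrsim WH.
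$$
Choose $t_1\in I'$ with $u_\mu(t_1)\gtrsim H$. By Lemma 1, $u_\mu(t_1\pm2W)\le0$. Therefore
$$
H\lesssim u_\mu(t_1)-\frac{u_\mu(t_1+2W)+u_\mu(t_1-2W)}2\le\sum_{\theta_f\le12\pi m/W}A_f\big(1-\cos(2W\theta_f)\big).
$$
Since $1-\cos(2W\theta_f)\le2(W\theta_f)^2$, this proves (iv). ∎

### B.4 Proof of Theorem 3

Put $C_0=12\pi m$, and note that $\frac12\sum_{i=1}^m\rho^i=1/\kappa$. For the lower bounds we may assume $\Pi=\Pi(\Theta)<\infty$. For each width $W$, apply Theorem 1(ii) and (iv) to a head with schedule $\Theta$ and $A_\star\le2\Pi A_{\rm opt}(W)$. This gives a pair $f$ with
$$
W\le C_0/\theta_f\lesssim W\,\Pi^{1/2}(L/W)^{1/m}.\tag{10}
$$

**1. Lower bound for arbitrary schedules.** Start with $W_0=8$. While $W_{j-1}\le L/16$, choose $f_j$ by (10) at width $W_{j-1}$, and let $W_j$ be the least power of two exceeding $C_0/\theta_{f_j}$. Since $W_{j-1}\le C_0/\theta_{f_j}<W_j$, the chosen frequencies are distinct. The process therefore stops at some $k\le m$ with $W_k>L/16$.

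Put $y_j=\ln(L/W_j)$. By (10), there is $S=\ln\Pi+O_m(1)$ with $S\ge0$ such that $y_{j-1}-y_j\le S/2+y_{j-1}/m$. Equivalently,
$$
y_{j-1}\le\rho\,(y_j+S/2).\tag{11}
$$
Iterating gives $\ln(L/8)\le\rho^m\ln16+S/\kappa$. Hence $\Pi\gtrsim L^\kappa$.

**2. An optimal shared schedule.** We have $1=V_0<V_1<\dots<V_m=L$. The numbers $\ln(L/V_j)$ satisfy (11) with equality for $S=\kappa\ln L$. That is,
$$
(V_j/V_{j-1})^2=L^\kappa(L/V_{j-1})^{2/m}.
$$
Given $W$, choose $i$ with $V_{i-1}\le W<V_i$, and use the ladder $W,V_i,\dots,V_m$. Its first squared ratio is
$$
(V_i/W)^2=L^\kappa\Lambda^{2/m}(V_{i-1}/W)^{2-2/m}\le L^\kappa\Lambda^{2/m}.
$$
The later squared ratios obey the same bound, because $V_{j-1}>W$ for $j>i$. Theorem 2(ii) gives
$$
A_\Theta(W)\lesssim L^\kappa H\Lambda^{2/m}\asymp L^\kappa A_{\rm opt}(W),
$$
which completes (i).

**3. Standard RoPE.** Write $\lambda=b^{1/m}$, so that $\theta_f=\lambda^{-f}$. Since $\Pi\ge1$, we may assume $L\ge32C_0$ for the lower bound. Let $i\ge0$ be the largest integer with $C_0\lambda^i\le L/32$, and let $W$ be the least power of two exceeding $C_0\lambda^i$. Then
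$$
8\le W\le L/16,\qquad W\asymp\lambda^i,\qquad L\lesssim\lambda^{i+1}.
$$
The pair in (10) must have $i+1\le f\le m-1$. It follows that $\lambda^{m-1}\gtrsim L$ and $\lambda\lesssim\Pi^{1/2}\lambda^{1/m}$. Thus
$$
\Pi\gtrsim\lambda^{2-2/m}\gtrsim L^{2/m}.
$$

For the upper bound take $\lambda=L^{1/(m-1)}$. Use the ladder consisting of $W$ and the powers of $\lambda$ in $(W,L]$. Its ratios are at most $\min\{\lambda,\Lambda\}$. By Theorem 2(ii) and Theorem 1(ii),
$$
\frac{A_\Theta(W)}{A_{\rm opt}(W)}\lesssim\min\{\lambda,\Lambda\}^2\Lambda^{-2/m}\le\lambda^{2-2/m}=L^{2/m}.\qquad∎
$$
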